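# Adaptive Rescaling for Concave Penalized Logistic Regression: A Sharp Concavity Threshold for Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive rescaling is a common device for computing minimax concave penalized solutions in logistic regression. It changes the penalty at every coordinate update, so the convergence theory of descent algorithms does not cover it. After meeting convergence failures in simulations, Jiang and Huang restricted its concavity parameter $\kappa=1/\gamma$ to at most $1/4$. We show that this is the exact threshold in sparse models with independent Gaussian predictors and zero intercept, including models with $p\gg n$. For $\kappa\le1/4$ the algorithm converges linearly from warm starts, whatever the signal. For every $\kappa>1/4$ there are signals and penalty levels for which it oscillates forever. For data in general position, we prove that a fixed point exists even under complete separation. On arbitrary data, approximating a fixed point is PPAD-complete for every rational $\kappa\in(0,1)$, even for nearly orthonormal designs.

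**Keywords:** coordinate descent, logistic regression, minimax concave penalty, over-relaxation, $p\gg n$ models, PPAD

## 1 Introduction

Concave penalties are a standard tool for variable selection, because they give sparse estimates with less bias than the Lasso. A leading example is the minimax concave penalty (MCP) (Zhang (2010)). In linear models, coordinate descent computes its solutions efficiently (Breheny and Huang (2011); Mazumder, Friedman and Hastie (2011)).

In logistic regression, the curvature $\delta_j$ of the loss in the $j$th coordinate varies with the estimate and may be smaller than the concavity $1/\gamma$ of the penalty. Breheny and Huang (2011) dealt with this by adaptive rescaling (AR), which replaces $\gamma$ by $\gamma/\delta_j$ in each update and is implemented in the R package `ncvreg`. They gave no convergence guarantee for logistic regression, but saw no difficulty away from saturated models. Jiang and Huang (2014) instead replaced $\delta_j$ by a constant upper bound, which gives the majorization minimization by coordinate descent (MMCD) algorithm. They reported that AR failed to converge within 1,000 iterations when $\kappa=1/\gamma$ was large, and therefore ran it only up to $\kappa=0.25$.

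Later theory does not explain this observation. The results of Attouch, Bolte and Svaiter (2013) and Loh and Wainwright (2015), and the safeguarded algorithm of Lee, Kwon and Kim (2016), all concern a fixed objective function. Larsson and Fabricius-Bjerre (2026) observed oscillation of a Newton-type Lasso solver from a cold start. Chen *et al* (2017) proved that global minimization with concave penalties is NP-hard, which does not address fixed points. We know of no earlier existence or convergence theorem for AR in logistic regression.

We ask whether AR has a true limit on $\kappa$, and where that limit lies. For independent Gaussian predictors the limit is exactly $1/4$. For general predictors no positive $\kappa$ is safe, and no change of step size or update order gives a polynomial-time method unless every problem in PPAD has one.

Section 2 defines the AR solutions and establishes their existence. Section 3 gives the threshold. Section 4 compares the complexity of AR and MMCD. Section 5 discusses the scope of the results. Proofs are collected in the Appendix.

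## 2 Adaptively Rescaled Solutions for Logistic Regression

Let $y_i\in\{0,1\}$ and $x_i=(1,x_{i1},\dots,x_{ip})^T$, $1\le i\le n$, with $\sum_ix_{ij}^2=n$ for each $j$. Let $X$ have rows $x_i^T$, and write $\sigma(t)=1/(1+e^{-t})$. The loss is $\ell(\beta)=n^{-1}\sum_i\{\log(1+e^{x_i^T\beta})-y_ix_i^T\beta\}$. Its scores and scaling factors are

$$g_j(\beta)=\frac1n\sum_ix_{ij}\{y_i-\sigma(x_i^T\beta)\},\qquad \delta_j(\beta)=\frac1n\sum_ix_{ij}^2\sigma'(x_i^T\beta).$$

For $\lambda>0$ and $\kappa=1/\gamma\in[0,1)$, the soft and MCP thresholding operators are

$$S(\tau,\lambda)=\operatorname{sgn}(\tau)(|\tau|-\lambda)_+,\qquad f(\tau)=\operatorname{sgn}(\tau)\min\Big\{|\tau|,\frac{(|\tau|-\lambda)_+}{1-\kappa}\Big\}.$$

One cycle of the AR algorithm performs the updates

$$\beta_0\leftarrow\beta_0+g_0/\delta_0,\qquad \beta_j\leftarrow f(\delta_j\beta_j+g_j)/\delta_j,\quad j=1,\dots,p.\tag{1}$$

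As in Jiang and Huang (2014), $g_j$ and $\delta_j$ are evaluated at the latest estimate. Denote the cycle by $T$, so that $\beta^{m+1}=T(\beta^m)$.

We call a fixed point of $T$ an *AR solution*. Let $\operatorname{Sgn}(t)$ be the sign of $t$, with $\operatorname{Sgn}(0)=[-1,1]$. Put $\lambda_0(\beta)=0$ and $\lambda_j(\beta)=(\lambda-\kappa\delta_j(\beta)|\beta_j|)_+$ for $j\ge1$. Then $\beta$ is an AR solution if and only if

$$g_j(\beta)\in\lambda_j(\beta)\operatorname{Sgn}(\beta_j),\qquad j=0,\dots,p.\tag{2}$$

Replacing $\delta_j$ by 1 in (2) gives the stationarity conditions of the MCP criterion $Q(\beta)=\ell(\beta)+\sum_{j\ge1}\int_0^{|\beta_j|}(\lambda-\kappa t)_+dt$, which MMCD decreases. The system (2) comes with no such criterion, so even existence needs a proof.

**Theorem 1.** *Suppose that both responses occur and that every square submatrix of $X$ meeting the intercept column is nonsingular. Then for all $\lambda>0$ and $\kappa\in[0,1)$, the set of AR solutions is nonempty and compact.*

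The condition on $X$ holds almost surely when the raw predictors have a joint density, and it survives centering and scaling. Separated data are allowed. By contrast, for the two observations $(x,y)=(1,1),(-1,0)$ and $\lambda<\min(\kappa,1/4)$, the criterion $Q$ has no stationary point, since $\sigma(-t)+\kappa t>\lambda$ for all $t\ge0$.

## 3 Convergence Analysis

### 3.1 Convergence for $\kappa\le1/4$

We use a large-sample version of the independent design in Jiang and Huang's simulations.

**Model (G).** The vector $\beta^*=(0,\beta_1^*,\dots,\beta_k^*,0,\dots,0)^T$ is fixed, $n\to\infty$ and $\log p=o(n)$. The observations are independent, the predictors are independent $N(0,1)$ variables, and $P(y_i=1\mid x_i)=\sigma(x_i^T\beta^*)$. The columns are then scaled to have squared norm $n$.

Let $\mathcal V=\{\beta:\beta_j=0\text{ for }j>k\}$. The algorithm is not given $\mathcal V$.

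**Theorem 2.** *Assume (G) and fix $\lambda_{\min}>0$. There are positive constants $\varepsilon,C,h$ and $\rho<1$ such that, with probability tending to one, the following statements hold simultaneously for all $(\kappa,\lambda)\in[0,1/4]\times[\lambda_{\min},1]$.*

*(a) $T$ maps $\mathcal V$ into itself, and $\mathcal V$ contains exactly one AR solution $\hat\beta_{\kappa,\lambda}$.*

*(b) If $\beta^0\in\mathcal V$ and $\|\beta^0-\hat\beta_{\kappa,\lambda}\|\le\varepsilon$, then $\|\beta^m-\hat\beta_{\kappa,\lambda}\|\le C\rho^m\|\beta^0-\hat\beta_{\kappa,\lambda}\|$ for all $m$.*

*(c) Take a grid in this rectangle with spacings at most $h$. Start from the intercept-only fit at $(0,\lambda_{\max})$, where $\lambda_{\max}$ is the smallest $\lambda$ for which that fit solves (2). Initialize every other grid point at the solution for a neighboring point. Then the algorithm converges at every grid point.*

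Part (c) covers Jiang and Huang's computation of the solution surface, which follows the Lasso path in $\lambda$ and then increases $\kappa$.

The constant $1/4$ does not come from the bound $\sigma'\le1/4$ that underlies MMCD. Near a solution, AR behaves like over-relaxed coordinate descent on an auxiliary convex function. The $j$th relaxation factor is at most

$$1+\frac{3\kappa}{1-\kappa}u_j^2,$$

where $u$ is the unit vector in the direction of the solution. The number 3 appears because the Fisher information for a single Gaussian coefficient $b$ decays like $b^{-3}$. Keeping the factors below 2 for every signal requires $3\kappa\le1-\kappa$.

### 3.2 Oscillation for $\kappa>1/4$

**Theorem 3.** *Let $k=1$ and $\beta_1^*=b>0$. Suppose that either*

*(i) (G) holds, $1<\gamma<4$ and $b^2\ge14/(4-\gamma)$; or*

*(ii) (G) holds except that the first predictor is uniform on $\{-1,1\}$, and $b\tanh(b/2)>\gamma-1>0$.*

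*Then there is a nonempty open interval of values of $\lambda$, for each of which the following holds with probability tending to one. The cycle $T$ maps each of two disjoint, nonrandom, compact subsets of $\mathcal V$ into the other, and the iterates started at zero enter these sets. Moreover, at every AR solution in $\mathcal V$, the Jacobian of $T$ has a real eigenvalue below $-1$.*

Case (i) shows that Theorem 2 is sharp. For the customary value $\gamma=3$, one Gaussian predictor with coefficient $3.75$ suffices, although the model is correctly specified and is not saturated. Case (ii) shows that no finite $\gamma$ is safe for all predictor distributions.

On these data, no continuous function decreases strictly under every cycle that moves $\beta$. If one did, the limit points of the bounded orbit would be fixed points, and the two compact sets contain none.

## 4 Comparison with the MMCD Algorithm

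Call $\beta$ an *$\epsilon$-solution* if each relation in (2) holds to within $\epsilon$.

The corresponding task for $Q$ is easy when $\gamma>4$, by the usual descent argument. An MMCD update of size $t$ lowers $Q$ by at least $(1/4-\kappa)t^2/2$, and $0\le Q\le\log2$ along the run started at zero. Hence one of the first $O(p/\epsilon^2)$ cycles has $\ell_1$ length at most $\epsilon$. All second derivatives of $\ell$ are bounded by $1/4$, so that cycle ends at an $\epsilon$-stationary point.

Rescaling changes the complexity of the problem. Recall that PPAD (Papadimitriou (1994)) is the class for which computing a Nash equilibrium is complete.

**Theorem 4.** *Fix a rational $\gamma>1$. Given rational standardized data, a rational $\lambda>0$ and $1/\epsilon$ in unary, an $\epsilon$-solution exists, and finding one is PPAD-complete. The problem remains hard when the predictors are centered integers, $\|X^TX/n-I\|_2\le1/p$ and $\epsilon=n^{-3}$.*

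The theorem concerns the equations (2), so it applies to every algorithm for solving them.

## 5 Concluding Remarks

The cutoff $\kappa=1/4$, chosen on computational grounds by Jiang and Huang, is the exact stability threshold of adaptive rescaling in model (G). We do not claim that this instability accounts for every failure in their simulations, which also included correlated and nearly saturated models.

Theorem 2 concerns warm starts, a fixed sparse signal, zero true intercept and $\lambda$ bounded away from zero. We have not determined the threshold for correlated predictors. Theorem 2 also uses weights that are refreshed at each coordinate. Breheny and Huang (2011) refresh them once per cycle. Theorems 1, 3 and 4 hold for that version with the same proofs, but we have not proved Theorem 2 for it.

## 6 Appendix

The proofs use the representation of the logistic distribution as a scale mixture of centered normals (Andrews and Mallows (1974)). Lemma 3 adapts the energy argument for over-relaxation (Ostrowski (1954)), with a potential of the kind used for aggregative games (Dubey, Haimanko and Zapechelnyuk (2006)). The reduction starts from the Pure-Circuit problem of Deligkas *et al* (2022).

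### Proof of Theorem 1

Let $F_R$ be the self-map of $[-R,R]^{p+1}$ whose $j$th component is $S(\beta_j+g_j,\lambda_j)$, truncated to $[-R,R]$. By Brouwer's theorem it has a fixed point. At that point there are numbers $\nu_j$ with

$$g_j-\nu_j\in\lambda_j\operatorname{Sgn}(\beta_j),\qquad\nu_j\beta_j=R|\nu_j|.\tag{3}$$

Every such point, and every AR solution, has the following properties:

1. $\beta_jg_j\ge0$ for all $j$.
2. $|g_j|+\kappa\delta_j|\beta_j|\ge\lambda$ if $j\ge1$ and $\beta_j\ne0$.
3. $g_0=0$ if $|\beta_0|<\|\beta\|_\infty$.

It suffices to show that these properties define a bounded set. Then $\nu=0$ in (3) for large $R$, which gives existence. The solution set is closed because $T$ is continuous.

Let $A$ have rows $a_i^T=(2y_i-1)x_i^T$ and put $r_i=\sigma(-a_i^T\beta)$, so that $ng=A^Tr$. Take an unbounded sequence with the three properties. Along a subsequence, $\|\beta\|\to\infty$, $\beta/\|\beta\|\to u$ and $r/\sum_ir_i\to q$. Property 1 gives $u_j(A^Tq)_j\ge0$ for all $j$. Let $\mu=\min_ia_i^Tu$.

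If $\mu<0$, then $r_i\to1$ where $a_i^Tu<0$ and $r_i\to0$ where $a_i^Tu>0$. Thus $q^TAu<0$, a contradiction.

If $\mu>0$, then every $g_j$ and $\delta_j$ is exponentially small in $\|\beta\|$. Both responses occur, so $u_j\ne0$ for some $j\ge1$. This contradicts property 2.

If $\mu=0$, let $B=\{i:a_i^Tu=0\}$. We have $r_i\ge e^{-o(\|\beta\|)}$ on $B$, while $r_i$ is exponentially small off $B$. So $q$ is supported on $B$ and $q^TAu=0$. Hence $(A^Tq)_j=0$ whenever $u_j\ne0$. If $u_0=0$, property 3 also gives $(A^Tq)_0=0$. The submatrix of $A$ with rows $B$ and columns $\{0\}\cup\operatorname{supp}(u)$ therefore has nonzero left and right null vectors. By hypothesis it has full rank, a contradiction. □

### Three lemmas

We identify $\mathcal V$ with $\mathbb R^{k+1}$. *Population* quantities are obtained by replacing sample averages with expectations.

**Lemma 1.** *Under (G), or its variant in Theorem 3(ii):*

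*(a) $\sup_{\beta\in\mathcal V}\max_{j>k}|g_j(\beta)|\to0$ in probability.*

*(b) On compact subsets of $\mathcal V$, the loss and its first three derivatives converge uniformly in probability to their population versions.*

*(c) With probability tending to one, for all $\lambda\ge\lambda_{\min}$ and $\kappa\in[0,1)$, $T$ preserves $\mathcal V$, and the AR solutions in $\mathcal V$ form a nonempty subset of a fixed ball. The population solutions also form a nonempty subset of this ball.*

*Proof.* Since $\log p=o(n)$, the chi-square tail bound shows that the column scale factors tend to one uniformly. Part (b) is then the uniform law of large numbers.

For (a), note that $\sigma(\eta)=\int1\{\eta>t\}\sigma'(t)dt$. Thus the residual vector of any $\beta\in\mathcal V$ is an average of vectors $(y_i-1\{x_i^T\beta>t\})_{i\le n}$. By Sauer's lemma there are at most $(n+1)^{k+1}$ such vectors. They have entries in $[-1,1]$, and their collection is independent of the columns $j>k$. The probability that one of them has inner product exceeding $n\eta$ in absolute value with an unscaled column $j>k$ is at most $2p(n+1)^{k+1}e^{-n\eta^2/2}\to0$.

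By (a), the coordinates $j>k$ stay at zero and satisfy (2). If $\beta^Tg\ge0$, convexity gives $\ell(\beta)\le\ell(0)$. The population loss is coercive on $\mathcal V$, so (b) and convexity confine this sublevel set to a fixed ball. This applies to AR solutions, and to fixed points of $F_R$ on $\mathcal V$. Taking $R$ large proves (c). □

Under (G), we may assume $\beta_j^*\ge0$ by changing signs of predictors. Write $\sigma'$ as the density of $\sqrt WZ$, where $Z\sim N(0,1)$ and $W>0$ are independent. For nonzero $\beta\in\mathcal V$ with $\beta_0=0$, define

$$r=\|\beta\|,\qquad u=\beta/r,\qquad Y=\frac{r^2}{W+r^2},\qquad\mu_q=(2\pi)^{-1/2}EY^{q/2}.$$

Each $\mu_q$ is strictly increasing in $r$, with $r\,d\mu_q/dr=q(\mu_q-\mu_{q+2})$. The derivative in a direction $\Delta\in\mathbb R^k$ therefore satisfies

$$r\,D(\mu_qu_j^q)[\Delta]=qu_j^{q-1}(\mu_q\Delta_j-\mu_{q+2}u_ju^T\Delta).\tag{4}$$

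Gaussian integration by parts gives

$$E\,x_j\sigma(x^T\beta)=\beta_jE\sigma'(rZ)=\beta_jE\{2\pi(W+r^2)\}^{-1/2}=\mu_1u_j.$$

Put $\xi_j=E(x_jy)\ge0$. For $j\ge1$, the population scores and scaling factors are then

$$g_j=\xi_j-\mu_1u_j,\qquad r\delta_j=\mu_1-\mu_3u_j^2.\tag{5}$$

**Lemma 2.** *Under (G), the population AR solution is unique for every $\lambda>0$ and $\kappa\in[0,1)$. Its intercept is zero and its other coordinates are nonnegative.*

*Proof.* Since $Ey=1/2$ and the predictors are symmetric, $g_0=0$ forces $\beta_0=0$. A negative $\beta_j$ would give $g_j>0$, contrary to (2). If $\beta_j=0$, then (2) says that $\xi_j\le\lambda$. If $\beta_j>0$, it says that

$$\xi_j=\max\{\mu_1u_j,\ \lambda+(1-\kappa)\mu_1u_j+\kappa\mu_3u_j^3\}>\lambda.$$

So the support is $\{j:\xi_j>\lambda\}$. The maximum is strictly increasing in both $r$ and $u_j$. Two solutions with $r<r'$ would have $u_j>u_j'$ throughout the support, which is impossible for unit vectors. If $r=r'$, then $u=u'$. □

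The next lemma treats a piecewise affine model of (1). Its uniformity in the offsets lets us include solutions at or near a kink of $f$.

**Lemma 3.** *Fix a unit vector $u\in\mathbb R^k$ and constants $A_j\ge B_j>1$ and $1\le\omega_j<2$. Given offsets $\alpha_j,\alpha_j'$ and $l_j\le0$, let $L$ be one cycle of the updates*

$$\Delta_j\leftarrow\max\{l_j,\ \Delta_j+\min(s_j,\omega_js_j')\},$$

*where*

$$s_j=\frac{\alpha_j-A_j\Delta_j+u_ju^T\Delta}{A_j-u_j^2},\qquad s_j'=\frac{\alpha_j'-B_j\Delta_j+u_ju^T\Delta}{B_j-u_j^2}.$$

*If $L(0)=0$, then $\|L^m(\Delta)\|\le C\rho^m\|\Delta\|$, with $C$ and $\rho<1$ independent of the offsets.*

*Proof.* On $\mathcal D=\{\Delta:\Delta_j\ge l_j\text{ for all }j\}$ define

$$\Phi(\Delta)=\sum_j\int_0^{\Delta_j}\max(A_jt-\alpha_j,\ B_jt-\alpha_j')\,dt-\tfrac12(u^T\Delta)^2.$$

This function is strongly convex with modulus $\min_jB_j-1$, and its gradient is Lipschitz with constant $\max_jA_j$.

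Consider an update of coordinate $j$ from $\Delta\in\mathcal D$, and drop the subscript on $s,s',\omega$. The slope of $\Phi(\Delta+te_j)$ is

$$\varphi(t)=\max\{a(t-s),\ b(t-s')\},\qquad a=A_j-u_j^2\ \ge\ b=B_j-u_j^2>0.$$

The step $h$ taken lies between 0 and $\min(s,\omega s')$. If $h>0$, then $s\ge h$ and $s'\ge h/\omega$, so $\varphi(t)\le b(t-h/\omega)$ on $[0,h]$. If $h<0$, then one of $s,s'$ is at most $h/\omega$, so $\varphi(t)\ge c(t-h/\omega)$ for all $t$, with $c=a$ or $c=b$. In both cases, integration shows that $\Phi$ falls by at least $b(1/\omega-1/2)h^2$.

The zero of $\varphi$ is $\min(s,s')$, which also lies between 0 and $\min(s,\omega s')$. Hence either the update lands on the constrained coordinate minimizer, or this zero lies between 0 and $h$, in which case $|\varphi(h)|\le a|h|$. After a full cycle, the optimality conditions for $\Phi$ on $\mathcal D$ thus hold to within $C\|L(\Delta)-\Delta\|$.

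In particular, 0 minimizes $\Phi$ on $\mathcal D$. For $\Delta\in\mathcal D$, strong convexity and the decrease above give

$$\Phi(L(\Delta))\le C'\|L(\Delta)-\Delta\|^2\le C''\{\Phi(\Delta)-\Phi(L(\Delta))\}.$$

So $\Phi$ decays geometrically. The map $L$ is uniformly Lipschitz, fixes 0 and takes values in $\mathcal D$. The first inequality therefore bounds $\Phi(L^2(\Delta))$ by a constant times $\|\Delta\|^2$ for every $\Delta$. Strong convexity completes the proof. □

### Proof of Theorem 2

By Lemmas 1 and 2 and compactness, the population solution is continuous in $(\kappa,\lambda)$, and all sample solutions in $\mathcal V$ converge to it in probability, uniformly over the rectangle. Fix a point of the rectangle, with population solution $\beta^\circ$. We prove (b) for parameters near this point and for any sample solution $\hat\beta\in\mathcal V$.

At $\beta^\circ$ we have $\delta_j\beta_j+g_j\ge0>-\lambda$. Near $\beta^\circ$, the update (1) for $1\le j\le k$ is therefore

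$$\beta_j\leftarrow\max\{0,\ \beta_j+\min(U_j,V_j)\},\qquad U_j=\frac{g_j}{\delta_j},\quad V_j=\frac{g_j-\lambda+\kappa\delta_j\beta_j}{(1-\kappa)\delta_j}.\tag{6}$$

By symmetry, the population functions $U_j,V_j$ are even in $\beta_0$. The population intercept update vanishes on $\{\beta_0=0\}$ and has zero gradient there.

Suppose first that $\beta^\circ\ne0$. Evaluate $u$ and $\mu_q$ at $\beta^\circ$, and set

$$c_j=\frac{3\kappa u_j^2}{1-\kappa},\qquad A_j=\frac{\mu_1}{\mu_3},\qquad B_j=\frac{\mu_1+c_j\mu_3}{\mu_3+c_j\mu_5},\qquad\omega_j=1+c_j\frac{\mu_3-\mu_5u_j^2}{\mu_1-\mu_3u_j^2}.$$

We have $\mu_1>\mu_3>\mu_5$, and $\mu_1\mu_5\ge\mu_3^2$ by the Cauchy–Schwarz inequality. Thus $A_j\ge B_j>1$. The last fraction in $\omega_j$ equals

$$\frac{E\{Y^{3/2}(1-Yu_j^2)\}}{E\{Y^{1/2}(1-Yu_j^2)\}}\in(0,1).$$

Since $\kappa\le1/4$, we have $c_j\le1$ and hence $1\le\omega_j<2$.

If the population function $V_j$ vanishes at $\beta^\circ$, then (4) and (5) give

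$$DV_j[\Delta]=-\frac{(\mu_1+c_j\mu_3)\Delta_j-(\mu_3+c_j\mu_5)u_ju^T\Delta}{\mu_1-\mu_3u_j^2}.$$

This is the linear part of $\omega_js_j'$ in Lemma 3. Likewise, if $U_j$ vanishes at $\beta^\circ$, its derivative is the linear part of $s_j$.

If one of $U_j,V_j$ does not vanish at $\beta^\circ$, small changes to it do not affect (6) nearby. Indeed, if it is positive, the other function is strictly smaller. If it is negative, then $\beta_j^\circ=0$ and the update is locally zero. We may therefore replace it by the affine function with the same population value at $\beta^\circ$ and the required linear part.

Now fix $\eta>0$. By Lemma 1(b), on a small enough neighborhood of $\beta^\circ$ and of the parameter point, the sample gradients of $U_j,V_j$ are within $\eta$ of these linear parts, with probability tending to one. The intercept update has gradient at most $\eta$ there.

In Lemma 3 take $l_j=-\hat\beta_j$, and choose the offsets so that $s_j=U_j(\hat\beta)$ and $\omega_js_j'=V_j(\hat\beta)$ at $\Delta=0$. Extend $L$ by $\Delta_0\leftarrow0$. Then $L(0)=0$. Since maxima and minima are 1-Lipschitz, each update at $\hat\beta+\Delta$ differs from its model by at most $\eta\|\Delta\|$.

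Choose $m$ with $C\rho^m\le1/4$, and then take $\eta$ and $\varepsilon$ small. We obtain

$$\|T^m(\hat\beta+\Delta)-\hat\beta\|\le\tfrac12\|\Delta\|\qquad\text{for }\|\Delta\|\le\varepsilon.\tag{7}$$

If $\beta^\circ=0$, the population Hessian there is $I/4$ and $\nabla\delta_j=0$. Both $U_j$ and $V_j$ have gradient $-e_j$, so the same argument gives (7) with $L\equiv0$.

Iterating (7), and covering the rectangle by finitely many neighborhoods, proves (b). Any two sample solutions in $\mathcal V$ are eventually within $\varepsilon$ of each other, so (b) gives the uniqueness in (a). By uniform continuity of the population solution, neighboring solutions on a fine enough grid are also within $\varepsilon$. This proves (c). □

### Proof of Theorem 3

Consider first the population iteration on the invariant line $\beta_0=0$, and write $t=\beta_1$. Put $\delta(t)=Ex^2\sigma'(tx)$, $g(t)=\int_t^b\delta$ and $\tau(t)=t\delta(t)+g(t)$. For $t>0$ we have $\delta'<0$ and $\tau'=t\delta'<0$. We claim that

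$$s:=-\frac{b\delta'(b)}{(\gamma-1)\delta(b)}>1.$$

In case (ii), $-b\delta'/\delta=b\tanh(b/2)$. In case (i), $\delta(b)$ is proportional to $b^{-3}\int v^2\sigma'(v)e^{-v^2/2b^2}dv$, so

$$-\frac{b\delta'(b)}{\delta(b)}=3-\frac1{b^2}\,\frac{\int v^4\sigma'(v)e^{-v^2/2b^2}dv}{\int v^2\sigma'(v)e^{-v^2/2b^2}dv}\ \ge\ 3-\frac{7\pi^2}{5b^2}\ >\ \gamma-1.$$

Here we used that a weight decreasing in $v^2$ lowers the mean of $v^2$, that the second and fourth logistic moments are $\pi^2/3$ and $7\pi^4/15$, and that $7\pi^2/5<14$.

The map $N=\tau/\delta$ is Newton's iteration for $g=0$. Since $\delta$ is strictly decreasing, $t<N(t)<b$ on $[0,b)$. Thus $d_m=b-N^m(0)$ is positive, tends to zero, and satisfies $d_{m+1}=O(d_m^2)$.

Set $\lambda=\kappa\tau(b-\epsilon)$ for small $\epsilon>0$. On $[0,b-\epsilon]$ the update is $N$. Just to the right of this interval it is $(\tau-\lambda)/\{(1-\kappa)\delta\}$, whose derivative is $-s+O(\epsilon)$ when $t=b+O(\epsilon)$. Consequently, uniformly for bounded $z$,

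$$T(b+\epsilon z)=b-\epsilon s(z+1)_++O(\epsilon^2).\tag{8}$$

Choose $\eta>0$ with $s(1-2\eta)>1$. Let $I$ and $J$ be the disjoint intervals of $t$ given by $|z|\le\eta$ and $|z+s|\le2s\eta$. By (8), $T$ maps each into the interior of the other for small $\epsilon$.

Take $m$ large and $d_m^{3/2}<\epsilon<2d_m^{3/2}$. This defines an open interval of $\lambda$. The first $m+1$ steps from zero are Newton steps, and they end in the interior of $I$ because $d_{m+1}=o(\epsilon)$.

The population intercept update is $O(\beta_0^2)$. So for small $\eta'$, the cycle maps each of $[-\eta',\eta']\times I$ and $[-\eta',\eta']\times J$ into the interior of the other. By Lemma 1, these inclusions and the entry at step $m+1$ persist in the sample with probability tending to one.

Finally, $\lambda<\tau(0)=g(0)$, so a population solution has $\beta_0=0$, $t>0$ and $\min\{g,\ g-\lambda+\kappa t\delta\}=0$. Both entries strictly decrease in $t$, so the solution is unique. By (8) it lies at $z=-s/(1+s)+O(\epsilon)>-1$. There $T$ is smooth, with eigenvalues $0$ and $-s+O(\epsilon)<-1$. By Lemma 1, the sample solutions and their Jacobians converge to these limits. □

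### Proof of Theorem 4

**Existence and membership.** Finding a point moved by at most a given tolerance under a polynomial-time computable Lipschitz self-map of a box is in PPAD (Papadimitriou (1994); Etessami and Yannakakis (2010)). Apply this to $F_R$ with $R=2/\epsilon$, after replacing $\sigma$ and $\sigma'$ by accurate rational piecewise linear interpolants.

The functions $g_j$ and $\lambda_j$ have polynomially bounded Lipschitz constants on the box. So the image $\beta$ of a sufficiently accurate approximate fixed point satisfies (3), with error at most $\eta=\epsilon/(2p+4)$ in each inclusion. Since $t\sigma(-t)\le1$, we have $\beta^Tg\le1$. Hence $R\|\nu\|_1=\beta^T\nu\le1+R(p+1)\eta$. The error in (2) is at most $1/R+(p+2)\eta=\epsilon$.

**Hardness, step 1: the circuit.** In Pure-Circuit, each of $d$ nodes takes a value in $\{0,1,\perp\}$ and is the output of exactly one gate. The nodes of a gate are distinct.

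- A NOT gate must negate an input that lies in $\{0,1\}$.
- A NOR gate must output 1 if both inputs are 0, and 0 if either input is 1.
- A PURIFY gate has two outputs. At least one lies in $\{0,1\}$, and both copy the input if it lies in $\{0,1\}$.

Satisfying all gates is PPAD-hard, even when all in-degrees and out-degrees are at most two (Deligkas *et al* (2022), Corollary 2.3).

Assign to output node $j$ an affine function $L_j(z)=c_j+\sum_kB_{jk}z_k$ of its inputs. Use $-z_u$ for NOT, $-z_u-z_v-1$ for NOR, and $2z_u+1$ and $2z_u-1$ for the two outputs of PURIFY. Suppose that

$$|z_j|\le\tfrac32,\qquad|60\,S(z_j,1)-L_j(z)|\le\tfrac14\qquad\text{for all }j.\tag{9}$$

Then $L_j\ge1/2$ forces $z_j>1$, and $L_j\le-1/2$ forces $z_j<-1$. Reading $z_j\ge1$ as 1, $z_j\le-1$ as 0, and other values as $\perp$ therefore satisfies every gate.

**Step 2: a sum of ridge functions.** Put $H(t)=\sigma(t)-\kappa t\sigma'(t)$, so that $H'>0$, and let $\alpha=2H'(1/2)/\kappa$. Write $[t]_c$ for $t$ truncated to $[-c,c]$. Form the following list of pairs $(v,\phi)$:

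- For each $j$, take $v=e_j$ and $\phi(t)=(\alpha-\sum_iB_{ij})[t]_{3/2}-60([t]_{3/2}-[t]_1)$.
- For each $B_{jk}\ne0$, take both $v=e_k+e_j$ and $v=e_k-e_j$, with $\phi(t)=B_{jk}[t]_3/2$.

We claim that (9) follows from

$$\Big|\alpha z_j-c_j-\sum_{(v,\phi)}v_j^2\phi(v^Tz)\Big|\le\tfrac14\qquad\text{for all }j.\tag{10}$$

We have $|c_j|\le1$, $\sum_k|B_{jk}|\le2$ and $\sum_i|B_{ij}|\le4$. So pairs of the second kind contribute at most 18 in absolute value. If $|z_j|\ge3/2$, the pair of the first kind gives $|\alpha z_j-\phi(z_j)|\ge24$, contradicting (10). Hence all $|z_j|<3/2$. The two pairs for $B_{jk}$ then add exactly $B_{jk}z_k$ to both the $j$th and the $k$th sums, and (10) reduces to (9).

Only finitely many functions $\phi$ occur. Let $C_0$ be an integer bounding them all in absolute value, and put $R_0=2(11+9C_0)/\alpha$. There are positive integers $h,w$ and, for each $\phi$, a finite multiset $\Theta_\phi\subset\mathbb Q$ such that

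$$\psi_\phi(t)=w^{-1}\sum_{\theta\in\Theta_\phi}\sigma'(ht-\theta)$$

lies in $[0,2C_0+1]$ everywhere and is within $1/72$ of $C_0+\phi$ on $[-R_0,R_0]$. To obtain them, cut off $C_0+\phi$ continuously outside this interval, convolve with $h\sigma'(h\,\cdot)$, and take a Riemann sum with nonnegative rational weights.

The number $n_j$ of pairs with $v_j\ne0$ is at most nine. Thus the system

$$\Big|\alpha z_j-c_j-\sum_{(v,\phi)}v_j^2\{\psi_\phi(v^Tz)-C_0\}\Big|\le\tfrac18\qquad\text{for all }j\tag{11}$$

implies $|v^Tz|\le R_0$ for all pairs, and hence implies (10). These choices, and the constants in $O(\cdot)$ below, depend only on $\gamma$.

**Step 3: the data.** Let $p=d+1$, let $K=C_1d^2$ for a large integer constant $C_1$, and put $N=h^2wK^3$ and $\Lambda=\kappa N/6$. Choose integers

$$P_j=\Lambda+NH(\tfrac12)+\frac{\kappa N(c_j-C_0n_j)}{2K}+O(1)\quad(j\le d),\qquad P_p=N\sigma(1)+O(1).$$

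Form a list of vectors $a\in\mathbb Q^p$ as follows.

1. For each $j\le p$, include $P_j$ copies of $e_j$ and $N-P_j$ copies of $-e_j$.
2. For each pair $(v,\phi)$ and $\theta\in\Theta_\phi$, include $(hKv,\ -hK\sum_jv_j/2-\theta)$.
3. Bring all column sums of squares up to their maximum $D$. If $q$ is a common denominator of the entries, the deficit in column $j$ is $m/q^2$ for an integer $m=O(dK^2)$. Write $m=m_1^2+m_2$ with $0\le m_2\le2m_1$. Include $m_1e_j/q$ once and $e_j/q$ a total of $m_2$ times. These entries sum to $O(dK)$.

Let $C$ be the least positive multiple of $q$ for which $C^2D$ exceeds the length of the list. Add zero vectors until the length is $C^2D$. Each $a$ gives two observations, $(Ca,1)$ and $(-Ca,0)$.

Then $n=2C^2D$ is polynomial in $d$, and the predictors are centered, standardized integers. The off-diagonal entries of $X^TX/n$ are $O(1/K)$, so $\|X^TX/n-I\|_2\le1/p$ for large $C_1$. Set $\lambda=2C\Lambda/n\le1$ and $\epsilon=n^{-3}$.

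**Step 4: decoding.** Take any $\epsilon$-solution. Each pair of observations contributes to $ng_0$ a term with the sign of $-\beta_0$, and a zero vector contributes $-\tanh(\beta_0/2)$. Hence $|\beta_0|\le3n^{-2}$. Setting $\beta_0=0$ changes $g_j$ by at most $|\beta_0|/4$. It changes $\log\delta_j$ by at most $|\beta_0|$, and so changes $\lambda_j$ by at most $\lambda|\beta_0|$.

Now multiply the remaining coefficients by $C$, and still call them $\beta$. With

$$G_j=\sum_aa_j\sigma(-a^T\beta),\qquad D_j=\sum_aa_j^2\sigma'(a^T\beta),$$

each $G_j$ is within 1 of $(\Lambda-\kappa D_j|\beta_j|)_+\operatorname{Sgn}(\beta_j)$.

Let $D_j'$ be the part of $D_j$ due to vectors of type 2. It is $O(K^2)$ for $j\le d$ and $O(dK^2)$ for $j=p$. Using $|t|\sigma'(t)\le1$ for vectors of type 3, we have, uniformly in $\beta$,

$$G_j=P_j-N\sigma(\beta_j)+O(dK),\qquad D_j|\beta_j|=|\beta_j|\{N\sigma'(\beta_j)+D_j'\}+O(dK).$$

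For large $C_1$, all $P_j/N$ lie in a fixed compact subset of $(1/2+\kappa/6,\,1)$. The lower endpoint excludes $\beta_j\le0$. Then $G_j\ge-1$, so the upper endpoint bounds $\beta_j$ above. It follows that

$$P_j/N=\max\{\sigma(\beta_j),\ \kappa/6+H(\beta_j)-\kappa\beta_jD_j'/N\}+O(d/K^2).\tag{12}$$

The function $\max\{\sigma,\kappa/6+H\}$ has slope bounded away from zero on bounded intervals. Since $\sigma'(1/2)/2<1/6<\sigma'(1)$, its second entry is the larger near $1/2$, and its first entry is the larger near 1. Thus $\beta_j=1/2+O(1/K)$ for $j\le d$, and $\beta_p=1+O(d/K)$. The first entry of (12) then applies for $j=p$, which improves the last estimate to $\beta_p=1+O(d/K^2)$.

Put $z_j=K(\beta_j-1/2)$. A vector of type 2 has $a^T\beta=hv^Tz-\theta+O(d/K)$, so for $j\le d$,

$$KD_j'/N=\sum_{(v,\phi)}v_j^2\psi_\phi(v^Tz)+O(d/K).$$

Substitute this in the second entry of (12), expand $H$ at $1/2$, and multiply by $2K/\kappa$. The left side of (11) is then $O(d/K)$, which is at most $1/8$ for large $C_1$. Hence $z$ satisfies (9) and yields a solution of the circuit. □
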